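# A SHORT PROOF OF THE NOISE ACCUMULATION THEOREM FOR THE INDEPENDENCE RULE

Claude

*Autonomous unpublished manuscript*

The main theorem of Fan and Fan [*Ann. Statist.* **36** (2008) 2605–2637] describes how estimation noise drives the independence rule toward random guessing as the number of features grows. We give a short proof based on one exact identity and four moment bounds. The setting is the original one: two Gaussian classes with comparable sample sizes and a common covariance matrix, a correlation matrix with bounded spectrum, and a signal strength of larger order than $1/n$. The estimated variances need not be uniformly consistent, so the condition $\log p=o(n)$ disappears. We also construct a least favorable parameter for the worst case error. The printed statement needs corrections, and it is the corrected statement that we prove in general. To show that nothing is lost, we determine when the printed upper bound holds over the whole parameter space, and prove it unchanged in that range.

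**1. Introduction.** In gene expression studies, a classifier is often trained on a few dozen samples with thousands of features. The sample covariance matrix is then singular, and a common remedy is to keep only its diagonal. Bickel and Levina (2004) showed that the resulting independence rule can do much better than the Fisher discriminant. Theorem 1 of Fan and Fan (2008) shows that this rule also has a limit: the errors in the $p$ estimated means add up, and can bury a strong signal. That theorem motivates their features annealed independence rule and supplies its criterion for the number of features.

The original proof first establishes uniform consistency of the sample variances by Bernstein's inequality. It then separates five random terms, which are handled with a spectral decomposition, a law of large numbers and a Gaussian maximal inequality. For the worst case error, it gives an argument for the upper bound only.

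Two observations remove most of this work. First, the grand mean of the training sample is independent of the estimated discriminant direction. Its whole contribution to the standardized margin is therefore exactly a $N(0,1/n)$ variable, and needs no estimate. Second, the estimated variances are independent of the sample means and enter only through sums. It thus suffices to know the moments of one estimated variance, and no maximum over features is needed. Markov's inequality does the rest.

Several ingredients have appeared before. Bodnar, Mazur, Ngailo and Parolya (2017, proof of Theorem 3) condition on the difference of the sample means to represent the Fisher discriminant when $p<n-2$; our first observation is the same Gaussian regression. Huang, Tong and Zhao (2010) use inverse chi-square moments to correct the bias of diagonal discriminant scores. For rules with nonrandom weights, error formulas of the present kind have a long history; see Raudys and Young (2004), Aoshima and Yata (2015, Section 3) and Wang and Jiang (2018, Theorem 2.1 and Remark 2.1). With estimated variances, Tamatani (2014) gives error bounds for several classes and Aoshima and Yata (2015) prove consistency, both under restrictions on the growth of $p$. Our contribution is a short and complete argument for the plug-in rule, with no upper restriction on $p$. It uses no result from these papers.

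Section 2 recalls the original theorem and states its corrected form. Section 3 identifies the range in which the original upper bound needs no correction, and Section 4 concludes. The Appendix contains the proofs. The proof of the main theorem, Theorem 1, does not depend on Section 3.

**2. Classification error with all features.** For $k=1,2$, let $\mathbf Y_{k1},\dots,\mathbf Y_{kn_k}$ be a sample from $N(\boldsymbol\mu_k,\boldsymbol\Sigma)$ in $\mathbb R^p$, with all observations independent. Throughout, $n=n_1+n_2\to\infty$, and $n_1/n_2$ stays between two positive constants. Write $\widehat{\boldsymbol\mu}_k$ for the sample means and $S_{kj}^2$ for the unbiased sample variances, and put

$$
\widehat{\boldsymbol\mu}=\frac{\widehat{\boldsymbol\mu}_1+\widehat{\boldsymbol\mu}_2}{2},\qquad
\hat\sigma_j^2=\frac{S_{1j}^2+S_{2j}^2}{2},\qquad
\widehat{\mathbf D}=\operatorname{diag}(\hat\sigma_1^2,\dots,\hat\sigma_p^2).
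$$

The independence rule assigns $\mathbf x$ to the first class when $\hat\delta(\mathbf x)=(\mathbf x-\widehat{\boldsymbol\mu})'\widehat{\mathbf D}^{-1}(\widehat{\boldsymbol\mu}_1-\widehat{\boldsymbol\mu}_2)$ is positive. Given the training data, its error on that class at $\boldsymbol\theta=(\boldsymbol\mu_1,\boldsymbol\mu_2,\boldsymbol\Sigma)$ is

$$
W(\hat\delta,\boldsymbol\theta)=1-\Phi(\Psi),\qquad
\Psi=\frac{\mathbf w'(\boldsymbol\mu_1-\widehat{\boldsymbol\mu})}{\sqrt{\mathbf w'\boldsymbol\Sigma\mathbf w}},\qquad
\mathbf w=\widehat{\mathbf D}^{-1}(\widehat{\boldsymbol\mu}_1-\widehat{\boldsymbol\mu}_2),
\tag{2.1}
$$

where $\Phi$ is the standard normal distribution function.

Let $\boldsymbol\alpha=\boldsymbol\mu_1-\boldsymbol\mu_2$ and $\mathbf D=\operatorname{diag}(\boldsymbol\Sigma)$. Let $\lambda$ be the largest eigenvalue of the correlation matrix $\mathbf R=\mathbf D^{-1/2}\boldsymbol\Sigma\mathbf D^{-1/2}$, and set

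$$
\Delta=\boldsymbol\alpha'\mathbf D^{-1}\boldsymbol\alpha,\qquad
v=\frac1{n_1}+\frac1{n_2},\qquad q=pv,\qquad \rho=\frac{n_1-n_2}{n}.
$$

Thus $\Delta$ measures the signal, $q\asymp p/n$ the accumulated noise, and $\rho$ the imbalance. For a positive sequence $C_p$ and a constant $b_0\ge1$, the parameter space is

$$
\Gamma=\{\boldsymbol\theta:\ \Delta\ge C_p,\ \lambda\le b_0,\ \min_j\Sigma_{jj}>0\}.
$$

A statement about $\boldsymbol\theta\in\Gamma$ refers to an arbitrary sequence of parameters, so all remainders are uniform over $\Gamma$. Since the law of the data depends on $\boldsymbol\theta$, the worst case error $W(\hat\delta)=\max_\Gamma W(\hat\delta,\boldsymbol\theta)$ needs an interpretation. An asymptotic formula for $W(\hat\delta)$ will mean that the expression bounds $W(\hat\delta,\boldsymbol\theta)$ from above along every sequence in $\Gamma$, and is attained along some sequence, with probability tending to one.

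2.1. *The original statement.* Theorem 1 of Fan and Fan (2008) assumes $\log p=o(n)$, $n=o(p)$ and $nC_p\to\infty$. In the present notation, its first part reads

$$
W(\hat\delta,\boldsymbol\theta)\le1-\Phi\left(\frac{\Delta(1+o_P(1))+\rho q}{2\sqrt\lambda\,\{q+\Delta(1+o_P(1))\}^{1/2}}\right).
\tag{2.2}
$$

Its second part assumes also $p/(nC_p)\to0$, and asserts that

$$
W(\hat\delta)=1-\Phi\left(\frac{C_p(1+o_P(1))}{2\sqrt{b_0q}}\right)
\tag{2.3}
$$

and that

$$
W(\hat\delta)\xrightarrow{P}1-\Phi\left(\frac{C_0}{2\sqrt{b_0}}\right)\qquad\text{if } C_p/\sqrt q\to C_0\in[0,\infty).
\tag{2.4}
$$

These assertions cannot all be taken literally. We shall see that (2.2) can fail for weak signals or unequal sample sizes, and that (2.3) is false under its stated hypothesis. That hypothesis also forces $C_p/\sqrt q\to\infty$, which leaves (2.4) without content.

2.2. *The main theorem.* The following form repairs these points under weaker assumptions.

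THEOREM 1. *Assume $p\to\infty$ and $nC_p\to\infty$.*

(i) *For $\boldsymbol\theta\in\Gamma$, there are random variables $Z\sim N(0,1)$, $\kappa\in(0,\lambda]$ and*

$$
B=\frac{\Delta(1+o_P(1))+\rho q(1+o_P(1))}{2\sqrt{\Delta+q}}
$$

*such that $\Psi=B/\sqrt\kappa+Z/\sqrt n$. Consequently,*

$$
W(\hat\delta,\boldsymbol\theta)\le1-\Phi\left(\frac{B}{\sqrt\lambda}+\frac Z{\sqrt n}\right)\qquad\text{on the event }\{B\ge0\},
\tag{2.5}
$$

*and the reverse inequality holds on $\{B<0\}$. Moreover, $P(B\ge0)\to1$ if $n_1\ge n_2$, and more generally if $\liminf\rho q/\Delta>-1$.*

(ii) *Assume also $\rho q=o(C_p)$, which holds if $p/(nC_p)\to0$ or if $n_1=n_2$. Then*

$$
W(\hat\delta)=1-\Phi\left(\frac{C_p(1+o_P(1))}{2\sqrt{b_0(C_p+q)}}+O_P(n^{-1/2})\right).
\tag{2.6}
$$

*If in addition $n=o(p)$, then (2.4) holds. For $C_0=0$ its limit is $1/2$, the error of random guessing.*

Formula (2.6) shows where (2.3) belongs. It reduces to (2.3) when $p/(nC_p)\to\infty$ and $\sqrt p/n=o(C_p)$. When instead $p/(nC_p)\to0$, the argument of $\Phi$ is $\frac12\sqrt{C_p/b_0}\,(1+o_P(1))$, and (2.3) overstates it by the diverging factor $\sqrt{C_p/q}$.

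Some restriction on the imbalance is needed for (2.4). If $\boldsymbol\Sigma=\mathbf I$, $\Delta=C_p=O(\sqrt q)$ and $\rho\sqrt q\to-\infty$, then part (i) gives $W(\hat\delta,\boldsymbol\theta)\xrightarrow{P}1$.

**3. Range of validity of the original bound.** The bound (2.5) differs from (2.2) in three ways: the term $Z/\sqrt n$, the factor $1+o_P(1)$ on $\rho q$, and the sign condition.

The need for the first is easy to see. Take $n_1=n_2$, $p=n^4$, $\boldsymbol\Sigma=\mathbf I$ and $\Delta=C_p=1$, so that the original assumptions for (2.2) hold. Theorem 1 gives $\sqrt n\,\Psi=Z+o_P(1)$. Hence the error exceeds $1/2$ with probability tending to $1/2$, while the right side of (2.2) is below $1/2$ with probability tending to one.

The next theorem shows that each of the three changes is needed, and says when all of them can be dropped.

THEOREM 2. *Assume $p\to\infty$ and $nC_p\to\infty$. If*

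$$
\frac{\sqrt p}{n}=o(C_p),\qquad \frac{|\rho|q}{n}=o(C_p),\qquad \liminf\frac{\rho q}{C_p}\ge-1,
\tag{3.1}
$$

*then (2.2) holds as printed, with probability tending to one, along every sequence in $\Gamma$. If $b_0>1$ or $n_1\ge n_2$, then (3.1) is also necessary for this conclusion.*

The three conditions in (3.1) correspond, in order, to the three changes. For $n_1=n_2$ only the first remains, and its sufficiency is immediate from (2.5). The remaining case, $b_0=1$ with $n_1<n_2$, is settled in a remark after the proof.

**4. Conclusion.** In the Gaussian model, noise accumulation for the independence rule follows from the independence of three statistics and a few moment bounds. The argument allows $p$ to grow arbitrarily fast. When the imbalance term is negligible, it also identifies the worst case. There, almost all of the noise lies in about $p/b_0$ directions, and the signal lies in one of them.

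## APPENDIX

Rescaling the features changes neither $\Psi$ nor $\Delta$ nor $\mathbf R$. We therefore take $\mathbf D=\mathbf I$, so that $\boldsymbol\Sigma=\mathbf R$ and $\|\boldsymbol\alpha\|^2=\Delta$. Note that $p\le\operatorname{tr}\mathbf R^2\le b_0p$.

PROOF OF THEOREM 1. (i) Let $\mathbf e_k=\widehat{\boldsymbol\mu}_k-\boldsymbol\mu_k$, and put

$$
\mathbf e=\mathbf e_1-\mathbf e_2\sim N(\mathbf 0,v\mathbf R),\qquad
\mathbf g=(n_1\mathbf e_1+n_2\mathbf e_2)/n\sim N(\mathbf 0,\mathbf R/n).
$$

These jointly Gaussian vectors are uncorrelated, and Gaussian sample means are independent of the sample variances. Hence $\mathbf e$, $\mathbf g$ and $\widehat{\mathbf D}$ are independent. Since $\mathbf w=\widehat{\mathbf D}^{-1}(\boldsymbol\alpha+\mathbf e)$ and $\boldsymbol\mu_1-\widehat{\boldsymbol\mu}=\frac12(\boldsymbol\alpha+\rho\mathbf e)-\mathbf g$, we have exactly $\Psi=B/\sqrt\kappa+Z/\sqrt n$, where

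$$
B=\frac{\mathbf w'(\boldsymbol\alpha+\rho\mathbf e)}{2\|\mathbf w\|},\qquad
\kappa=\frac{\mathbf w'\mathbf R\mathbf w}{\|\mathbf w\|^2}\le\lambda,\qquad
Z=-\frac{\sqrt n\,\mathbf w'\mathbf g}{\sqrt{\mathbf w'\mathbf R\mathbf w}}.
$$

The denominators are almost surely positive because, given $\widehat{\mathbf D}$, the Gaussian vector $\mathbf R^{1/2}\mathbf w$ has a nonzero covariance matrix. Given $(\mathbf e,\widehat{\mathbf D})$, the variable $Z$ is $N(0,1)$. It is thus standard normal and independent of $(B,\kappa)$.

The weights $h_j=1/\hat\sigma_j^2$ have a common law; write $h=h_1$. For a fixed integer $r\ge1$ and large $n$, the convexity of $x^{-r}$ and the inverse moments of the chi-square law give

$$
1\le Eh^r\le\frac12\sum_{k=1}^2ES_{k1}^{-2r}
=\frac12\sum_{k=1}^2\prod_{i=1}^r\frac{n_k-1}{n_k-1-2i}=1+O(1/n).
\tag{A.1}
$$

Expanding the square, we get $E(h^r-1)^2=O(1/n)$. Let $\mathbf G=\widehat{\mathbf D}^{-r}$ with $r=1$ or $2$. By independence, and because $p\to\infty$ and $n\Delta\to\infty$,

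$$
\begin{aligned}
E|\boldsymbol\alpha'\mathbf G\boldsymbol\alpha-\Delta|&\le\Delta\,E|h^r-1|=o(\Delta),\\
E(\boldsymbol\alpha'\mathbf G\mathbf e)^2&\le vb_0\Delta\,Eh^{2r}=o(\Delta^2),\\
E|\mathbf e'\mathbf G\mathbf e-\mathbf e'\mathbf e|&\le q\,E|h^r-1|=o(q),\\
E(\mathbf e'\mathbf e-q)^2&=2v^2\operatorname{tr}\mathbf R^2\le2b_0q^2/p=o(q^2).
\end{aligned}
$$

The numerator of $B$ is $(\boldsymbol\alpha+\mathbf e)'\widehat{\mathbf D}^{-1}(\boldsymbol\alpha+\rho\mathbf e)$, and $\|\mathbf w\|^2=(\boldsymbol\alpha+\mathbf e)'\widehat{\mathbf D}^{-2}(\boldsymbol\alpha+\mathbf e)$. Markov's inequality therefore yields

$$
B=\frac{\Delta(1+o_P(1))+\rho qa_1}{2\{\Delta(1+o_P(1))+qa_2\}^{1/2}},\qquad
a_r:=\frac{\mathbf e'\widehat{\mathbf D}^{-r}\mathbf e}{q}\xrightarrow{P}1.
\tag{A.2}
$$

This gives the stated form of $B$ and the assertion about its sign. The two inequalities follow from $\kappa\le\lambda$.

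(ii) Now $B=\Delta(1+o_P(1))/(2\sqrt{\Delta+q})$. Since $x/\sqrt{x+q}$ is increasing and $\lambda\le b_0$, (2.5) gives the upper bound in (2.6). To attain it, we need a parameter with $\Delta=C_p$ and $\kappa\xrightarrow{P}b_0$.

Put $\mathbf d=\boldsymbol\alpha+\mathbf e$. For any $\boldsymbol\theta\in\Gamma$ we have $E\|\mathbf d\|^2=\Delta+q$, and

$$
\begin{aligned}
E\|\mathbf w-\mathbf d\|^2&=(\Delta+q)E(h-1)^2=o(\Delta+q),\\
\operatorname{var}(\mathbf d'\mathbf R\mathbf d)&=4v\boldsymbol\alpha'\mathbf R^3\boldsymbol\alpha+2v^2\operatorname{tr}\mathbf R^4\le4b_0^3(\Delta+q)^2/p.
\end{aligned}
$$

Thus $\mathbf w'\mathbf R\mathbf w=E\,\mathbf d'\mathbf R\mathbf d+o_P(\Delta+q)$. Dividing by $\|\mathbf w\|^2=(\Delta+q)(1+o_P(1))$ gives

$$
\kappa=\frac{\boldsymbol\alpha'\mathbf R\boldsymbol\alpha+v\operatorname{tr}\mathbf R^2}{\Delta+q}+o_P(1).
\tag{A.3}
$$

This step uses no condition on $\rho$.

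Let $m$ be the largest odd integer smaller than $p/b_0$. Let $\mathbf P$ be the orthogonal projection onto the $m$ discrete Fourier vectors with frequencies $|t|<m/2$, that is,

$$
P_{jl}=\frac1p\sum_{|t|<m/2}\cos\frac{2\pi t(j-l)}p .
$$

This is the familiar harmonic frame construction, and every diagonal entry of $\mathbf P$ equals $m/p$. Take

$$
\mathbf R=b_0\mathbf P+\frac{p-b_0m}{p-m}(\mathbf I-\mathbf P),\qquad
\boldsymbol\alpha=\sqrt{C_p/p}\,(1,\dots,1)'.
$$

Then $\mathbf R$ is positive definite, with unit diagonal and largest eigenvalue $b_0$. Also $\Delta=C_p$, $\mathbf R\boldsymbol\alpha=b_0\boldsymbol\alpha$ and $\operatorname{tr}\mathbf R^2\ge b_0^2m\ge b_0p-2b_0^2$. By (A.3), $\kappa\xrightarrow{P}b_0$, which proves (2.6).

Finally, if $n=o(p)$ and $C_p/\sqrt q\to C_0$, then $q\to\infty$ and $C_p=o(q)$. So (2.6) gives (2.4). $\square$

PROOF OF THEOREM 2. Put $\tau=\sqrt p/n$, and note that $\tau\asymp q/\sqrt p\asymp\sqrt{q/n}$. Define

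$$
N=2\sqrt{\Delta+q}\,B,\qquad
L=2\sqrt{\lambda(\Delta+q)}\,\Psi=\sqrt{\lambda/\kappa}\,N+2Z\sqrt{\lambda(\Delta+q)/n}.
$$

The last term of $L$ is $o_P(\Delta)+O_P(\tau)$. We have

$$
\left\{\frac{\Delta+q}{q+\Delta(1+o_P(1))}\right\}^{1/2}=1+o_P\left(\frac{\Delta}{\Delta+q}\right),
$$

and such a factor changes a quantity of order $\Delta+q$ by $o_P(\Delta)$. Hence (2.2) is equivalent to

$$
P(L-\Delta-\rho q\ge-\varepsilon\Delta)\to1\qquad\text{for every }\varepsilon>0.
\tag{A.4}
$$

For the same reason, (A.2) gives

$$
N=\Delta+\rho q\,a_1/\sqrt{a_2}+o_P(\Delta).
\tag{A.5}
$$

(a) *Sufficiency.* We first show that $a_r=1+O_P(n^{-1}+p^{-1/2})$. Given $\widehat{\mathbf D}$, the variable $a_r$ has mean $p^{-1}\sum_jh_j^r$ and variance $2p^{-2}\sum_{j,l}R_{jl}^2h_j^rh_l^r$. The latter has expectation $O(1/p)$. By convexity, the variables $h_j^r-1+r(\hat\sigma_j^2-1)$ are nonnegative, and by (A.1) their mean is $O(1/n)$. Their average is therefore $O_P(1/n)$. Also, $p^{-1}\sum_j\hat\sigma_j^2$ has mean $1$ and variance $O(\operatorname{tr}\mathbf R^2/(np^2))=O(1/(np))$. The claim follows.

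Since $\Delta\ge C_p$, the conditions (3.1) hold with $\Delta$ in place of $C_p$. The first two give

$$
N=\Delta+\rho q+o_P(\Delta),\qquad L=\sqrt{\lambda/\kappa}\,N+o_P(\Delta).
$$

The third shows that the negative part of $N$ is $o_P(\Delta)$.

On $\{N\ge0\}$ we have $\sqrt{\lambda/\kappa}\,N\ge N$. Along those $n$ with $\Delta>2q$, this event has probability tending to one. Along those with $\Delta\le2q$, (A.3) gives $\kappa\ge1/3+o_P(1)$, so on $\{N<0\}$ both $N$ and $\sqrt{\lambda/\kappa}\,N$ are $o_P(\Delta)$. In either case (A.4) holds.

(b) *Necessity.* Take $\Delta=C_p$. When $\mathbf R=\mathbf I$, we have $\kappa=\lambda=1$, and $a_r$ is an average of $p$ independent terms with mean $Eh^r$ and bounded variance. Then (A.5) gives

$$
L-\Delta-\rho q=-\gamma\rho q+U+2Z\sqrt{(\Delta+q)/n},\qquad
\gamma=1-\frac{Eh}{\sqrt{Eh^2}},
\tag{A.6}
$$

where $U=o_P(\Delta)+O_P(\tau)$ is independent of $Z$.

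Here $\gamma\asymp\operatorname{var}(h)\asymp1/n$. The upper bound follows from (A.1). For the lower bound, use $(Eh-1)^2=O(n^{-2})$ together with the Cauchy–Schwarz inequality:

$$
n^{-1}\asymp E(\hat\sigma_1^2-1)^2=E\{(1-h)\hat\sigma_1^2(\hat\sigma_1^2-1)\}\le\{E(h-1)^2\}^{1/2}\,O(n^{-1/2}).
$$

Suppose that (3.1) fails. Then one of the three cases below occurs along a subsequence. Indeed, if Case 1 occurs along no subsequence, then $\tau=o(\Delta+|\rho|q/n)$. The failure of (3.1) then gives a subsequence on which either $\Delta=O(|\rho|q/n)$, or $\rho q\le-(1+c)\Delta$ for some $c>0$. Fixing the sign of $\rho$ along a further subsequence leads to Case 2 or Case 3.

*Case* 1: $\Delta+|\rho|q/n=O(\tau)$. Take $\mathbf R=\mathbf I$. In (A.6), the term $-\gamma\rho q+U$ is $O_P(\tau)$ and independent of $Z$, while the coefficient of $Z$ is at least $\tau$. So $L-\Delta-\rho q<-\Delta$ with probability bounded away from zero.

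*Case* 2: $\rho>0$, $\Delta=O(\rho q/n)$ and $\tau=o(\rho q/n)$. Take $\mathbf R=\mathbf I$. The right side of (A.6) is $-\gamma\rho q(1+o_P(1))$, and $\gamma\rho q/\Delta$ is bounded away from zero.

*Case* 3: $\rho q\le-(1+c)\Delta$ for some $c>0$, and $\tau=o(|\rho|q)$. Here $n_1<n_2$, so $b_0>1$. Let $\mathbf R$ agree with $\mathbf I$ except that $R_{12}=R_{21}=\min(b_0-1,1/2)$, and let $\boldsymbol\alpha$ lie along the third coordinate axis. Then $\lambda>1$ is constant, and $\kappa\xrightarrow{P}1$ by (A.3). Since $|\Delta+\rho q|\asymp|\rho|q$, we obtain

$$
L-\Delta-\rho q=(\sqrt\lambda-1+o_P(1))(\Delta+\rho q),\qquad \Delta+\rho q\le-c\Delta.
$$

In each case (A.4) fails. $\square$

REMARK. If $b_0=1$, then $\mathbf R=\mathbf I$, so (A.6) holds throughout $\Gamma$. For $n_1<n_2$ its first term is positive and of order $|\rho|q/n$. Together with Case 1, this shows that (2.2) then holds along every sequence in $\Gamma$ if and only if $\sqrt p/n=o(C_p+|\rho|q/n)$.
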